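# A SHORT CONVERGENCE PROOF FOR THE DECENTRALIZED ROBBINS-MONRO ALGORITHM WITH DOUBLY STOCHASTIC GOSSIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the convergence theorem of Bianchi, Fort, Hachem and Jakubowicz [3] for a Robbins-Monro algorithm with i.i.d. doubly stochastic gossip. One supermartingale inequality is applied first to the Lyapunov function, and then to the same function with a small bump added. The network hypothesis printed in [3] must be corrected, as we show by a counterexample. We replace it by the requirement that gossip alone reaches a consensus, and we prove this requirement necessary. The proof therefore covers every network for which the theorem is true. Our assumptions on the step sizes, the noise and the Lyapunov function are a subset of the original ones.

## 1. INTRODUCTION

The Robbins-Monro algorithm [13] seeks a zero of a vector field $h$ from noisy evaluations. In its decentralized form [12, 3], each of $N$ nodes makes its own update and then averages the result with those of some other nodes. Let $V$ be a Lyapunov function for $h$. Theorem 1 of [3] asserts that, under suitable growth and regularity conditions, the nodes agree in the limit and their average converges to a connected component of $\mathcal L=\{\nabla V^Th=0\}$.

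The proof is only outlined in [3]. The closest complete proof is in [2], where it is split into a stability theorem and a convergence theorem for bounded trajectories. The latter controls the disagreement rescaled by the step size $\gamma_n$, and then appeals to results on stochastic approximation with state-dependent noise. It assumes that $\gamma_n/\gamma_{n-1}\to1$, that the initial point is square integrable, and that $V(\mathcal L)$ has empty interior. The analysis in [9] also ends with an external convergence theorem. Both papers allow matrices that are not doubly stochastic, which we do not consider.

For centralized stochastic gradient descent, the shortest proofs we know have three stages [10, 7, 8] (see also [1]). A supermartingale argument [14] shows that the gradient vanishes along a subsequence. A second martingale controls the accumulated noise. Finally, an analysis of the excursions between two levels of the gradient extends the convergence to the whole sequence.

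Our main contribution is a proof that needs only the first of these stages. If $\varphi$ is a bump supported away from $\mathcal L$, then $V+\varepsilon\varphi$ is still a Lyapunov function for small $\varepsilon$. Both $V$ and $V+\varepsilon\varphi$ therefore converge along the average iterates. Hence $\varphi$ converges too, and its limit can only be zero. The same inequality yields stability and consensus, and the only limit theorem required beyond elementary ones is the almost sure convergence of nonnegative supermartingales. We do not use the assumptions of [3] that $\mathcal L$ is bounded and $V(\mathcal L)$ has empty interior, nor the extra assumptions of [2].

The other ingredients are known. The supermartingale is that of Robbins and Siegmund [14], the joint control of $V$ and the disagreement appears in [2], and the connectedness argument is Ostrowski's [11]. Countable families of Lyapunov functions are familiar from stochastic quasi-Fejér sequences [6], and test functions are applied to occupation measures in [4]. We have not seen the bump argument elsewhere.

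Read literally, Theorem 1 of [3] is false, because its condition on the mean gossip matrix allows networks that merely permute their values. We prove it under the weakest possible correction. For matrices with positive diagonal, which include the network model used as an example in [3], no correction is needed.

Section 2 presents the algorithm and the model. Section 3 states and proves the theorem. Section 4, which the proof does not use, justifies the corrected network hypothesis.

## 2. ALGORITHM DESCRIPTION AND ASSUMPTIONS

### 2.1. Algorithm

At time $n\ge1$, node $i\in\{1,\dots,N\}$ receives an observation $X_{n,i}$ and updates its estimate in $\mathbb R^d$ as follows.

`[Local step]` $\quad\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nH_i(\theta_{n-1,i};X_{n,i})$.

`[Gossip step]` $\quad\theta_{n,i}=\sum_{j}w_n(i,j)\,\tilde\theta_{n,j}$.

Stack the estimates, the observations and the measurable functions $H_i$ into $\boldsymbol\theta_n\in\mathbb R^{dN}$, $X_n$ and $H$. With $W_n:=[w_n(i,j)]$ and $\mathbf W_n:=W_n\otimes I_d$, the recursion is

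$$\boldsymbol\theta_n=\mathbf W_n\big(\boldsymbol\theta_{n-1}+\gamma_nH(\boldsymbol\theta_{n-1};X_n)\big).\tag{1}$$

The initial point $\boldsymbol\theta_0$ is an arbitrary random vector.

### 2.2. Model Assumptions

Let $\mathcal F_n:=\sigma(\boldsymbol\theta_0,X_{1:n},W_{1:n})$, and let $\mathbb 1\in\mathbb R^N$ be the all-ones vector. The matrices $W_n$ are i.i.d. throughout. We keep the labels of [3].

**A1** a) The entries of $W_n$ are nonnegative, and $W_n\mathbb 1=W_n^T\mathbb 1=\mathbb 1$.

b′) $W_n\cdots W_1\to\mathbb 1\mathbb 1^T/N$ in probability.

c) Given $\mathcal F_n$, the variables $W_{n+1}$ and $X_{n+1}$ are independent. The first has the law of $W_1$, and the second has a law $\mu_{\boldsymbol\theta_n}$ depending only on $\boldsymbol\theta_n$.

We write $\mathbb E_{\boldsymbol\theta}$ for the expectation when $X$ has law $\mu_{\boldsymbol\theta}$. Condition **A1**b′) replaces the following condition of [3]:

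**A1**b) The matrix $\mathbb E(W_1)-\mathbb 1\mathbb 1^T/N$ has spectral radius less than one.

The two are compared in Section 4.

## 3. CONVERGENCE ANALYSIS

### 3.1. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathsf d$ for the distance from a point to a set. For $\boldsymbol\theta\in\mathbb R^{dN}$ with blocks $\theta_i$, let $\langle\boldsymbol\theta\rangle:=\frac1N\sum_i\theta_i$. Let $J:=(\mathbb 1\mathbb 1^T/N)\otimes I_d$ and $J^\perp:=I_{dN}-J$. The average and the disagreement at time $n$ are

$$\bar\theta_n:=\langle\boldsymbol\theta_n\rangle,\qquad y_n:=J^\perp\boldsymbol\theta_n=\boldsymbol\theta_n-\mathbb 1\otimes\bar\theta_n .$$

By **A1**a), $\mathbf W_nJ=J\mathbf W_n=J$. Thus $\mathbf W_n$ preserves averages and commutes with $J^\perp$. The mean field is

$$h(\theta):=\mathbb E_{\mathbb 1\otimes\theta}\langle H(\mathbb 1\otimes\theta;X)\rangle .$$

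### 3.2. Convergence result

**A2** The steps $\gamma_n>0$ are deterministic, with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.

**A3** Some function $V:\mathbb R^d\to[0,\infty)$ has the following properties.

a) It is differentiable, with Lipschitz gradient.

b) $g:=-\nabla V^Th\ge0$ on $\mathbb R^d$.

d) The sets $\{V\le M\}$ are compact.

**A4** a) There are constants $C_2,C_4$ such that, for all $\boldsymbol\theta\in\mathbb R^{dN}$,

$$\mathbb E_{\boldsymbol\theta}|H(\boldsymbol\theta;X)|^2\le C_2\big(1+V(\langle\boldsymbol\theta\rangle)+|J^\perp\boldsymbol\theta|^2\big),$$

$$\big|\mathbb E_{\boldsymbol\theta}\langle H(\boldsymbol\theta;X)\rangle-h(\langle\boldsymbol\theta\rangle)\big|\le C_4|J^\perp\boldsymbol\theta| .$$

b) The mean field $h$ is continuous.

Set $\mathcal L:=\{g=0\}$. Four further conditions are imposed in [3], and we do not need them:

- **A3**c): $|\nabla V|^2\le C_1(1+V)$;
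- **A3**e): $\mathcal L$ is bounded;
- **A3**f): $V(\mathcal L)$ has empty interior;
- the bound $\mathbb E_{\boldsymbol\theta}|\langle H(\boldsymbol\theta;X)\rangle-\langle H(J\boldsymbol\theta;X)\rangle|\le C_3|J^\perp\boldsymbol\theta|$ in **A4**a).

**Theorem 1.** *Under* **A1**a,b′,c), **A2**, **A3**a,b,d) *and* **A4**, *the iterates (1) satisfy, with probability one (w.p.1),*

$$\lim_{n\to\infty}|\boldsymbol\theta_n-\mathbb 1\otimes\langle\boldsymbol\theta_n\rangle|=0,\qquad\lim_{n\to\infty}\mathsf d(\langle\boldsymbol\theta_n\rangle,\mathcal L)=0,$$

*and $\langle\boldsymbol\theta_n\rangle$ converges to a connected component of $\mathcal L$.*

### 3.3. Proof

We measure disagreement by the usual series solution of a Lyapunov equation.

**Lemma 1.** *Under* **A1**a,b′), *there is a nonnegative quadratic form $q$ on $\mathbb R^{dN}$ such that $q(\boldsymbol\theta)=q(J^\perp\boldsymbol\theta)$ and*

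$$r(\boldsymbol\theta):=\mathbb E\,q(\mathbf W_1\boldsymbol\theta)=q(\boldsymbol\theta)-|J^\perp\boldsymbol\theta|^2 .\tag{2}$$

*Proof.* Let $\Phi_n:=J^\perp\mathbf W_n\cdots\mathbf W_1$, with $\Phi_0:=J^\perp$, and let $a_n:=\mathbb E\|\Phi_n\|^2$. By **A1**b′) and bounded convergence, $a_n\to0$. Since $\Phi_{n+m}=(J^\perp\mathbf W_{n+m}\cdots\mathbf W_{n+1})\Phi_n$, independence gives $a_{n+m}\le a_ma_n$. Hence $a_n$ decays geometrically, and we may set

$$q(\boldsymbol\theta):=\sum_{n\ge0}\mathbb E|\Phi_n\boldsymbol\theta|^2 .$$

The first identity follows from $\Phi_n=\Phi_nJ^\perp$. One more independent gossip step shifts the series by one term, which gives (2). ∎

The next lemma applies to every smooth Lyapunov function above $V$.

**Lemma 2.** *Under the assumptions of Theorem 1, let $U\ge V$ be differentiable with Lipschitz gradient, and suppose that $g_U:=-\nabla U^Th\ge0$. Set*

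$$D_n:=\gamma_{n+1}\,g_U(\bar\theta_n)+\tfrac12|y_n|^2+|\bar\theta_{n+1}-\bar\theta_n|^2 .$$

*Then, w.p.1, $\sum_nD_n<\infty$ and $U(\bar\theta_n)$ has a finite limit.*

*Proof.* If $K>0$ is a Lipschitz constant of $\nabla U$, then

$$U(\theta+u)\le U(\theta)+\nabla U(\theta)^Tu+\tfrac K2|u|^2.\tag{3}$$

As $U\ge0$, the choice $u=-\nabla U(\theta)/K$ gives $|\nabla U|^2\le2KU$.

Let $S_n:=1+U(\bar\theta_n)+q(\boldsymbol\theta_n)$. Abbreviate $\gamma:=\gamma_{n+1}$, $Z:=H(\boldsymbol\theta_n;X_{n+1})$ and $\mathbb E_n:=\mathbb E[\,\cdot\,|\mathcal F_n]$. The letter $C$ stands for deterministic constants independent of $n$. By (2), $q(\boldsymbol\theta_n)\ge|y_n|^2$. Together with **A4**a), these bounds give

$$|\nabla U(\bar\theta_n)|^2\le CS_n,\qquad\mathbb E_n|Z|^2\le CS_n,\qquad|\mathbb E_n\langle Z\rangle-h(\bar\theta_n)|\le C|y_n| .$$

Since $\bar\theta_{n+1}=\bar\theta_n+\gamma\langle Z\rangle$, inequality (3) yields

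$$\mathbb E_n\big[U(\bar\theta_{n+1})+|\bar\theta_{n+1}-\bar\theta_n|^2\big]\le U(\bar\theta_n)-\gamma g_U(\bar\theta_n)+C\gamma|y_n|\sqrt{S_n}+C\gamma^2S_n .$$

Next, integrate over $W_{n+1}$ using **A1**c), and expand the quadratic form $r$:

$$\mathbb E_n\,q(\boldsymbol\theta_{n+1})=\mathbb E_n\,r(y_n+\gamma Z)\le q(\boldsymbol\theta_n)-|y_n|^2+C\gamma|y_n|\sqrt{S_n}+C\gamma^2S_n .$$

Adding the two inequalities and using $2C\gamma|y_n|\sqrt{S_n}\le\frac12|y_n|^2+2C^2\gamma^2S_n$, we obtain

$$\mathbb E_n[S_{n+1}+D_n]\le(1+C\gamma_{n+1}^2)\,S_n .\tag{4}$$

The variable $T_n:=S_n+\sum_{k<n}D_k$ is $\mathcal F_n$-measurable. By (4),

$$T_n\Big/\prod_{k=1}^n(1+C\gamma_k^2)$$

is a nonnegative supermartingale, so it has a finite limit w.p.1. (For integrability, multiply by the indicator of $\{|\boldsymbol\theta_0|\le m\}\in\mathcal F_0$ and let $m$ range over the integers.) The product converges by **A2**, so $T_n$ converges. Hence $\sum_nD_n<\infty$ and $S_n$ converges. In particular $y_n\to0$, so $q(\boldsymbol\theta_n)=q(y_n)\to0$ and $U(\bar\theta_n)$ converges. ∎

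**Proof of Theorem 1.**

*Consensus and stability.* Take $U=V$ in Lemma 2. W.p.1, we have $y_n\to0$ and $\bar\theta_{n+1}-\bar\theta_n\to0$, the sequence $(\bar\theta_n)$ is bounded by **A3**d), and

$$\sum_n\gamma_{n+1}\,g(\bar\theta_n)<\infty.\tag{5}$$

*Limit points.* Let $B$ be an open ball, with center $z$ and radius $s$, whose closure does not meet $\mathcal L$. By continuity, $h$ is bounded on $B$, and $g\ge\delta$ on $B$ for some $\delta>0$. The function

$$\varphi(\theta):=\big(\max\{0,\ s^2-|\theta-z|^2\}\big)^2$$

is positive on $B$. Its gradient is Lipschitz and vanishes outside $B$. Choose $\varepsilon>0$ such that $\varepsilon|\nabla\varphi^Th|\le\delta$ on $B$. Then Lemma 2 applies to $U=V+\varepsilon\varphi$ as well as to $V$. By subtraction, $\varphi(\bar\theta_n)$ converges w.p.1.

A positive limit would put $\bar\theta_n$ in $B$ for all large $n$. This contradicts (5), because $g\ge\delta$ on $B$ and $\sum_n\gamma_n=\infty$. So $\varphi(\bar\theta_n)\to0$, and $B$ contains no limit point of $(\bar\theta_n)$.

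Countably many such balls cover the open set $\mathbb R^d\setminus\mathcal L$. Therefore, w.p.1, the set $A$ of limit points is contained in $\mathcal L$. By boundedness, $A$ is nonempty and compact, and $\mathsf d(\bar\theta_n,A)\to0$.

*Connectedness.* Suppose that $A$ is the union of two nonempty compact sets at distance $3\eta>0$. For large $n$, the point $\bar\theta_n$ is within $\eta$ of one of them, and $|\bar\theta_{n+1}-\bar\theta_n|<\eta$. The sequence then stays near the same set forever, so the other contains no limit point, a contradiction. Thus $A$ is connected and lies in a single component of $\mathcal L$. ∎

## 4. COMMENTS ON THE NETWORK MODEL

We first show that the printed condition **A1**b) is insufficient, and then that **A1**b′) cannot be weakened. Both constructions use $\gamma_n=1/n$, constant observations, and $H_i(\theta;x)=h(\theta)$, where $h$ is Lipschitz and $|h|^2\le V$. In this situation $|h(\theta_i)-h(\langle\boldsymbol\theta\rangle)|\le C|J^\perp\boldsymbol\theta|$, so the whole of **A4** as stated in [3] holds.

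**Proposition 1.** *There is an instance satisfying all the assumptions printed in [3] for which both limits in Theorem 1 fail on every sample path.*

*Proof.* Take $N=2$ and $d=1$. Let $W_n$ be the identity or the exchange of the two nodes, each with probability $1/2$. Then $\mathbb E(W_1)=\mathbb 1\mathbb 1^T/2$, so **A1**b) holds. Set

$$V(\theta)=\theta^2,\qquad h(\theta)=-\theta\min\{1,|\theta-2|\}.$$

Then $\mathcal L=\{0,2\}$ and **A3**a–f) hold. Start from $\boldsymbol\theta_0=(0,2)^T$. Since $h(0)=h(2)=0$, every iterate is $(0,2)^T$ or $(2,0)^T$. Hence $|y_n|=\sqrt2$ and $\mathsf d(\bar\theta_n,\mathcal L)=1$ for all $n$. ∎

The same matrices contradict Theorem IV.2 of the preprint [15], according to which the spectral condition on $\mathbb E(W_1)$ ensures consensus without any condition on the diagonal.

**Proposition 2.** *Fix $d$, $N$ and a law for $W_1$ satisfying* **A1**a). *Suppose that $y_n\to0$ w.p.1 in every instance with this law that satisfies* **A1**c) *and* **A2**–**A4** *of [3]. Then* **A1**b′) *holds.*

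*Proof.* Let $\Pi$ be the projection onto the closed unit ball of $\mathbb R^d$. Set $h(\theta)=\Pi(\theta)-\theta$ and $V=|h|^2$. Then $\nabla V=-2h$, the set $\mathcal L$ is the ball, and $V(\mathcal L)=\{0\}$. Thus **A3**a–f) hold.

Start from $\boldsymbol\theta_0=c_j\otimes u$, where $c_j$ is the $j$th canonical vector of $\mathbb R^N$ and $|u|=1$. The ball is convex and $h$ vanishes on it, so $\boldsymbol\theta_n=(W_n\cdots W_1c_j)\otimes u$. The convergence $y_n\to0$ therefore says that the $j$th column of $W_n\cdots W_1$ tends to $\mathbb 1/N$. This holds for every $j$. ∎

Condition **A1**b′) is easy to check in practice. In the next statement, (i) is the contraction hypothesis of [2], and (ii) is the doubly stochastic case of a result of [16].

**Proposition 3.** *Under* **A1**a), *each of the following implies* **A1**b′):

*(i) $\rho:=\|\mathbb E[W_1^T(I_N-\mathbb 1\mathbb 1^T/N)W_1]\|<1$;*

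*(ii)* **A1**b) *holds and $W_1$ has positive diagonal w.p.1;*

*(iii)* **A1**b) *holds and $W_1$ is deterministic.*

*Proof.* The case $N=1$ is trivial. Otherwise, $\rho$ is the maximum of $\mathbb E|W_1v|^2$ over unit vectors $v\perp\mathbb 1$. For such $v$, independence gives $\mathbb E|W_n\cdots W_1v|^2\le\rho^n$, which settles (i).

For (ii), let $v$ attain the maximum. Double stochasticity gives

$$1-|W_1v|^2=\sum_{i,j}w_1(i,j)\big(v_j-(W_1v)_i\big)^2 .$$

If $\rho\ge1$, the right side vanishes w.p.1, and its diagonal terms force $W_1v=v$. Then $v$ is fixed by $\mathbb E(W_1)-\mathbb 1\mathbb 1^T/N$, contrary to **A1**b). So (i) applies.

For (iii), note that $W_1^n-\mathbb 1\mathbb 1^T/N=(W_1-\mathbb 1\mathbb 1^T/N)^n\to0$. ∎

Condition **A1**b′) is strictly weaker than (i). The deterministic matrix with rows $(0,1,0)$, $(\frac12,0,\frac12)$, $(\frac12,0,\frac12)$ has eigenvalues $1,0,-\frac12$, so it satisfies (iii). It preserves the norm of $(1,-2,1)^T$, so $\rho=1$.

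Finally, the application to Maximum Likelihood estimation in [3] uses the pairwise gossip of [5] on a connected graph. There $W_n=I_N-\frac12(c_i-c_j)(c_i-c_j)^T$ for a random edge $\{i,j\}$, and every edge has positive probability. These matrices are orthogonal projectors whose only common fixed vectors are the multiples of $\mathbb 1$. Hence $\rho<1$, and the correction leaves that application unchanged.

## 5. REFERENCES

[1] D.P. Bertsekas and J.N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10(3):627–642, 2000.

[2] P. Bianchi, G. Fort, and W. Hachem. Performance of a distributed stochastic approximation algorithm. *IEEE Trans. on Inform. Theory*, 59(11):7405–7418, 2013. arXiv:1203.1505.

[3] P. Bianchi, G. Fort, W. Hachem, and J. Jakubowicz. Convergence of a distributed parameter estimator for sensor networks with local averaging of the estimates. In *Proc. IEEE ICASSP*, 2011.

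[4] P. Bianchi and R. Rios-Zertuche. A closed-measure approach to stochastic approximation. arXiv:2112.05482, 2021.

[5] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. *IEEE Trans. on Inform. Theory*, 52(6):2508–2530, 2006.

[6] P.L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.*, 25(2):1221–1248, 2015.

[7] X. Li and A. Milzarek. A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907, 2022.

[8] A. Louzi. Stochastic gradient descent revisited. arXiv:2412.06070, 2024.

[9] G. Morral, P. Bianchi, and G. Fort. Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks. arXiv:1410.6956, 2014.

[10] F. Orabona. Almost sure convergence of SGD on smooth non-convex functions. Blog post, parameterfree.com, 2020.

[11] A.M. Ostrowski. *Solution of Equations and Systems of Equations*. Academic Press, second edition, 1966.

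[12] S.S. Ram, A. Nedić, and V.V. Veeravalli. Distributed stochastic subgradient projection algorithms for convex optimization. arXiv:0811.2595, 2008.

[13] H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 22(3):400–407, 1951.

[14] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[15] Q. Song, G. Chen, and D.W.C. Ho. Consensus over a random network generated by i.i.d. stochastic matrices. arXiv:1004.3617, 2010.

[16] A. Tahbaz-Salehi and A. Jadbabaie. A necessary and sufficient condition for consensus over random networks. *IEEE Trans. on Automatic Control*, 53(3):791–795, 2008.
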